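\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\overline{\mathcal V}}
\newcommand{\nn}{\overline n}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Private Resilient Vector Consensus: A Short Proof of Geo-Privacy and a Correction on Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Liu, Zhao, Chai, Cheng, and Chen that their algorithm PP-ADRC converges under concentrated geo-privacy. We prove its privacy bound by showing that the whole infinite sequence of messages can be simulated from one Gaussian perturbation of the initial states. The proof needs one covariance computation and no composition over iterations. As in the original, step sizes are prescribed and faulty agents learn about the initial states only through messages. No condition on the graph or on the number of faulty agents is needed. The convergence clause cannot be reproved, because it is false as stated: we give counterexamples to agreement and to safety in expectation on fixed connected graphs. We then prove mean square convergence when the reachability hypothesis is replaced by a mixing condition, which holds for centroids of safe regions on sufficiently robust graphs.
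\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network often have to agree on a vector, such as a meeting point, although some of them are faulty. \emph{Resilient vector consensus} asks the normal agents to agree on a point in the convex hull of their initial states. In the ADRC algorithm \cite{park,abbas}, each normal agent repeatedly moves toward a safe point, for example a centerpoint, of the states it receives.

Exchanging states discloses them. Liu \emph{et al.} \cite{liu} therefore proposed PP-ADRC, which adds decaying Gaussian noise to every message. Their main theorem \cite[Theorem 4]{liu} states that PP-ADRC converges under concentrated geo-privacy (CGP) \cite{liang}, with an explicit constant. Its proof concerns the privacy bound, and the convergence comes from \cite[Theorem 1]{liu}. The earlier work closest to ours falls into three groups.

\textbf{Privacy proofs for consensus} usually follow Huang \emph{et al.} \cite{huang}. One shifts the noise so that two initial conditions produce the same messages, compares joint densities up to a finite time, and lets that time grow. This is the route of \cite{nozari,fiore,liu}, and recent work still passes through finite transcripts \cite{maith}. For Gaussian noise, the shortest alternative that we know conditions on past messages, applies an adaptive composition theorem \cite{bun,liang}, and then invokes the continuity of R\'enyi divergence along a filtration \cite{erven}.

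\textbf{One-shot perturbation} has been studied as a design choice. Wang \emph{et al.} \cite{wang} reuse scaled copies of a single noise sample, and Nozari \emph{et al.} \cite{nozari} show that perturbing only once is optimal within their family of Laplace algorithms. Dong \emph{et al.} \cite{dong} show that a finite composition of Gaussian mechanisms has the privacy guarantee of a single one. We use one-shot perturbation as a method of proof for an algorithm that draws fresh noise forever.

\textbf{Resilient consensus} is known to need more than connectivity. LeBlanc \emph{et al.} \cite{leblanc} show this for scalars with two sparsely joined cliques, and they use graph robustness instead. Conditions for vectors, based on the theorems of Tverberg and Helly, appear in \cite{vaidya,yan}. Centroids are used for consensus in \cite{charron}.

There are two difficulties in analyzing PP-ADRC: (i) the output is an infinite sequence whose distribution depends on the faulty agents, and (ii) the weights that express a centerpoint depend on the noise and can tend to zero. We remove the first difficulty by splitting the noise. The second turns out to be a real obstruction. Our contributions are the following.
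\begin{itemize}
\item We give a short proof of the privacy bound of \cite[Theorem 4]{liu} at full strength, for the same algorithm and attackers, and without its two hypotheses on the network (Theorem~\ref{th:cgp}). The proof also yields the exact privacy loss against an observer who knows all messages and all random choices other than the noise (Theorem~\ref{th:exact}).
\item We show that both conclusions of \cite[Theorem 1]{liu}, and hence the convergence clause of \cite[Theorem 4]{liu}, fail under the stated hypotheses (Theorem~\ref{th:counter}).
\item We prove convergence under a mixing condition (Theorem~\ref{th:conv}). This corrects the convergence clause by changing its hypothesis.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:conv} treats convergence. Section~\ref{sec:priv} contains the privacy proof and can be read directly after Section~\ref{sec:problem}. Section~\ref{sec:ex} gives a numerical example, and Section~\ref{sec:end} concludes.

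\section{Preliminaries}\label{sec:pre}
This section collects the notation and definitions that we need.

\textbf{Basic Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\conv$ for the convex hull, and $\dist(x,C)$ for the distance from a point to a set. For tuples $\bx=(x_i)$ and $\bx'=(x_i')$ of vectors, $\dist(\bx,\bx')=\max_i\|x_i-x_i'\|$. The centered Gaussian law with covariance $\Sigma$ is $N(0,\Sigma)$, and $\Phi$ is the standard normal distribution function.

\textbf{Reachable Graph Sequence:} A sequence of directed graphs is \emph{repeatedly reachable} if time can be cut into finite intervals such that, in the union of the graphs over each interval, some vertex can be reached from all others. A constant connected undirected graph has this property.

\textbf{Privacy Notions:} For $\alpha>1$, the R\'enyi divergence of two laws is
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q\big[(\mathrm dP/\mathrm dQ)^\alpha\big],
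\]
and it is $+\infty$ if the density does not exist. For random elements, we mean the divergence of their laws.

\begin{definition}
($\rho$-CGP \cite{liang}): A randomized map $M$ satisfies $\rho$-CGP if $D_\alpha(M(\bx)\|M(\bx'))\le\alpha\rho\dist(\bx,\bx')^2$ for all $\bx,\bx'$ and all $\alpha>1$.
\end{definition}

\begin{definition}
($(\varepsilon,\delta)$-DP): Fix $\ell>0$. Two tuples are $\ell$-neighboring if they differ in only one vector, and by at most $\ell$ in norm. The map $M$ satisfies $(\varepsilon,\delta)$-differential privacy (DP) if $\mathrm P\{M(\bx)\in\mathcal O\}\le e^\varepsilon\mathrm P\{M(\bx')\in\mathcal O\}+\delta$ for all such pairs and all measurable $\mathcal O$.
\end{definition}

\section{Problem Formulation and Algorithm}\label{sec:problem}
We recall the setting of \cite{liu} and then state the claims to be examined.

\subsection{Network Model}
There are $n$ agents on a time-varying directed graph, where an edge $(j,i)$ means that $j$ sends to $i$. The normal agents form the set $\V=\{1,\dots,\nn\}$ and induce the subgraph $\overline{\mathcal G}(t)$. Their states are $x_i(t)\in\R^d$, and $\bx=(x_i(0))_{i\in\V}$ is the private input. Agent $i$ has $N_i(t)$ in-neighbors, of which $n_{f_i}(t)$ are faulty. A faulty agent may send different vectors to different neighbors.

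\subsection{Privacy Attackers}
An attacker may read every message. The faulty agents may collude and may react to all messages of the normal agents, including those of the current iteration. As in \cite[Section V-A]{liu}, they have no other access to the initial states or the noise. Any further random choices, such as those of the faulty agents, are collected in a seed $\omega$. The seed is independent of the noise, and its law does not depend on $\bx$.

\subsection{The PP-ADRC Algorithm}
The inputs are $\lambda>0$, $\upsilon\in(0,1)$, and prescribed step sizes with $1-\upsilon<\gamma_l\le\gamma_i(t)\le\gamma_m<1$. Put $\sigma_t=\lambda\upsilon^t$. At time $t=0,1,\dots$, each normal agent sends $y_i(t)$, computes a centerpoint $s_i(t)$ of the messages it receives, and updates its state:
\begin{align}
y_i(t)&=x_i(t)+\eta_i(t),\label{eq:send}\\
x_i(t+1)&=\gamma_i(t)s_i(t)+(1-\gamma_i(t))x_i(t).\label{eq:update}
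\end{align}
The noises $\eta_i(t)\sim N(0,\sigma_t^2I_d)$ are independent.

Write $\mathbf y(t)=(y_i(t))_{i\in\V}$. By the attacker model, there are measurable maps $f_{i,t}$, the same for all $\bx$, such that
\begin{equation}\label{eq:causal}
s_i(t)=f_{i,t}(\mathbf y(0),\dots,\mathbf y(t),\omega).
\end{equation}
That is, equal messages give equal centerpoints, which is also the property used in the proof of \cite[Theorem 4]{liu}. For any array $\eta$, equations \eqref{eq:send}--\eqref{eq:causal} determine the \emph{transcript} $(\mathbf y(t))_{t\ge0}$ recursively. We denote it by $\bY(\bx,\eta,\omega)$.

\subsection{Centerpoints}
Given an integer $k_i(t)\ge0$, the \emph{safe region} $K_i(t)$ is the intersection of the convex hulls obtained by deleting any $k_i(t)$ of the $N_i(t)$ received messages. The centerpoints are the points of $K_i(t)$ for $k_i(t)=\lceil N_i(t)/(d+1)\rceil-1$ \cite{abbas}. The approximate centerpoints used in \cite{liu} for $d>3$ correspond to a smaller $k_i(t)$. In both cases $s_i(t)\in K_i(t)$, and the bound of \cite{liu} on faulty neighbors takes the form
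\begin{equation}\label{eq:fault}
n_{f_i}(t)\le k_i(t)<N_i(t)/(d+1)\quad\text{for all }i\in\V,\ t\ge0.
\end{equation}
Under \eqref{eq:fault} we may delete all faulty messages, so
\begin{equation}\label{eq:weights}
s_i(t)=\sum_{j}a_{ij}(t)y_j(t),\quad a_{ij}(t)\ge0,\quad\sum_ja_{ij}(t)=1,
\end{equation}
where $j$ runs over the normal in-neighbors of $i$.

\subsection{Problems of Interest}
Assuming \eqref{eq:fault} and repeated reachability of $\overline{\mathcal G}(t)$, Liu \emph{et al.} assert three properties.
\begin{itemize}
\item \emph{Privacy}: The transcript satisfies $\rho$-CGP with
\begin{equation}\label{eq:rho}
\rho=\frac{n\upsilon^2}{2\lambda^2[\upsilon^2-(1-\gamma_l)^2]}.
\end{equation}
\item \emph{Convergence}: There is a random vector $\xi$ such that $\E\|x_i(t)-\xi\|^2\to0$ for all $i\in\V$.
\item \emph{Safety}: For all $i\in\V$ and $t$, the mean $\E[x_i(t)]$ lies in $\mathcal A=\conv\{x_j(0):j\in\V\}$.
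\end{itemize}
Their Theorem 4 consists of privacy and convergence, and their Theorem 1 consists of convergence and safety. We ask two questions.
\begin{enumerate}
\item Do convergence and safety follow from these hypotheses, and if not, what suffices?
\item Can privacy be proved without accounting for the iterations one at a time?
\end{enumerate}

\section{Convergence Analysis}\label{sec:conv}
In this section, we first show that the hypotheses of \cite{liu} are insufficient, and then we replace one of them. Put
\[
\nu(t)=\max_{j\in\V}\|\eta_j(t)\|,\qquad R(q)=\sum_{t\ge q}\nu(t).
\]
Since $\E[\nu(t)^2]\le\nn d\sigma_t^2$, the triangle inequality gives
\begin{equation}\label{eq:R}
\big(\E[R(0)^2]\big)^{1/2}\le R^*:=\lambda\sqrt{\nn d}/(1-\upsilon).
\end{equation}
In particular, $R(q)\to0$ almost surely.

\subsection{Two Counterexamples}
\begin{lemma}\label{lm:hull}
Let $S\subseteq\V$, and suppose that $s_i(t)\in\conv\{y_j(t):j\in S\}$ for all $i\in S$ and all $t$. Then, for $i\in S$ and $t\ge q$,
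\[
\dist\big(x_i(t),\conv\{x_j(q):j\in S\}\big)\le R(q).
\]
\end{lemma}
\begin{proof}
The distance to a convex set is a convex and $1$-Lipschitz function. The state $x_i(t+1)$ is a convex combination of $x_i(t)$ and the points $x_j(t)+\eta_j(t)$, $j\in S$. Hence the largest distance over $S$, which is zero at time $q$, grows by at most $\nu(t)$ in iteration $t$.
\end{proof}

\begin{theorem}\label{th:counter}
Let $d=2$, and fix any admissible parameters and any rule for selecting centerpoints. There are instances satisfying \eqref{eq:fault}, with $\overline{\mathcal G}(t)$ constant, undirected, and connected, in which
\begin{enumerate}
\item convergence fails, although no agent is faulty;
\item safety fails, although the only faulty agent always sends the same constant vector.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbf e=(1,0)^\top$.

1) As in the scalar example of \cite{leblanc}, join two cliques by a perfect matching. With six agents in each clique, $N_i(t)=6$ and $k_i(t)=1$. Deleting the one message from the other clique shows that Lemma~\ref{lm:hull} applies to each clique. Start the first clique at $0$ and the second at $3R^*\mathbf e$. For $i$ and $j$ in different cliques and all $t$,
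\[
\E\|x_i(t)-x_j(t)\|\ge3R^*-2\E[R(0)]\ge R^*>0.
\]

2) Take the complete graph on five agents. Four normal agents start at $0$, so $\mathcal A=\{0\}$. The faulty agent sends $b\mathbf e$, where $b$ is a positive integer. Here $N_i(t)=4$ and $k_i(t)=1$. Let $p_1,p_2,p_3$ be the normal messages received by agent $1$ at time $0$, ordered by their heights (second coordinates), which are almost surely distinct. Let $g$ be the point of the segment $[p_1,p_3]$ at the height of $p_2$.

The centerpoint $s^{(b)}=s_1(0)$ lies in $\conv\{p_1,p_2,p_3\}$, so $\|s^{(b)}\|\le\nu(0)$. It also lies in $\conv\{p_j,p_{j'},b\mathbf e\}$ for every pair $j\ne j'$, and the weight of $b\mathbf e$ tends to zero as $b\to\infty$. Thus every limit point $s$ of $s^{(b)}$ lies in all three sets $[p_j,p_{j'}]+[0,\infty)\mathbf e$. The pairs $\{1,2\}$ and $\{2,3\}$ force $s$ to have the height of $p_2$ and give $\mathbf e^\top s\ge\mathbf e^\top p_2$. The pair $\{1,3\}$ then gives $\mathbf e^\top s\ge\mathbf e^\top g$.

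Given the heights, $\mathbf e^\top p_2$ and $\mathbf e^\top g$ are independent, centered, nondegenerate Gaussian variables. By Fatou's lemma,
\begin{align*}
\liminf_{b\to\infty}\E[\mathbf e^\top s^{(b)}]&\ge\E\max\{\mathbf e^\top p_2,\mathbf e^\top g\}\\
&=\tfrac12\E|\mathbf e^\top(p_2-g)|>0.
\end{align*}
Hence $\E[x_1(1)]=\gamma_1(0)\E[s^{(b)}]\notin\mathcal A$ for large $b$.
\end{proof}

\begin{remark}
The examples locate two gaps in the proof of \cite[Theorem 1]{liu}. That proof takes a minimum of infinitely many positive weights $a_{ij}(t)$, although their infimum can be zero. It also treats the weighted noise as having mean zero, although the weights depend on that noise.
\end{remark}

\subsection{Convergence under a Mixing Condition}
In the first example, each clique ignores the other. The following condition excludes this.

\begin{definition}
(Mixing): For $a\in(0,1]$, agent $i$ \emph{$a$-follows} a set $S\subseteq\V$ at time $t$ if
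\[
s_i(t)\in a\conv\{y_j(t):j\in S\}+(1-a)\conv\{y_j(t):j\in\V\}.
\]
An execution is \emph{mixing} if there are $a$ and an integer $\tau\ge1$ with the following property. For any disjoint nonempty $A,B\subseteq\V$ and any $\tau$ consecutive times, at one of these times an agent of $A$ $a$-follows $\V\setminus A$ or an agent of $B$ $a$-follows $\V\setminus B$.
\end{definition}

\begin{lemma}\label{lm:mix}
Under \eqref{eq:fault}, an execution is mixing if either of the following holds for some $\tau$.
\begin{enumerate}
\item There are $a>0$ and weights in \eqref{eq:weights} such that, over any $\tau$ consecutive times, the edges $(j,i)$ with $a_{ij}(t)\ge a$ contain paths from one root to all normal agents.
\item Each $s_i(t)$ is the centroid of $K_i(t)$. Moreover, for any disjoint nonempty $A,B\subseteq\V$ and any $\tau$ consecutive times, some agent $i$ in one of the two sets has, at one of these times $t$, more than $dk_i(t)$ normal in-neighbors outside that set.
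\end{enumerate}
\end{lemma}
\begin{proof}
1) The root lies outside one of the sets, say $A$. A path from the root enters $A$ along an edge $(j,i)$ of weight at least $a$, and at that time $i$ $a$-follows $\V\setminus A$.

2) We use two classical facts \cite{bonnesen}. By Helly's theorem, finitely many convex sets in $\R^d$ have a common point if every $d+1$ or fewer of them do. By Minkowski's centroid inequality, if $K\subset\R^d$ is compact and convex with centroid $s$ (taken in its affine hull), then $s+(s-p)/d\in K$ for all $p\in K$.

Suppose that $i$ has more than $dk$ normal in-neighbors in $S$, where $k=k_i(t)$. Consider $\conv\{y_j(t):j\in S\}$ together with the hulls that define $K_i(t)$. Any $d+1$ of the latter share a message, since $(d+1)k<N_i(t)$. Any $d$ of them share a message from $S$. By Helly's theorem, some $p\in K_i(t)$ lies in $\conv\{y_j(t):j\in S\}$. By the centroid inequality, $s_i(t)=(p+dp')/(d+1)$ for some $p'\in K_i(t)$. Since $K_i(t)\subseteq\conv\{y_j(t):j\in\V\}$, agent $i$ $a$-follows $S$ with $a=1/(d+1)$.
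\end{proof}

\begin{theorem}\label{th:conv}
Suppose that \eqref{eq:fault} holds.
\begin{enumerate}
\item If almost every execution is mixing, then all normal states converge to one random vector $\xi$, almost surely and in mean square.
\item We always have $\dist(\E[x_i(t)],\mathcal A)\le R^*$. If the whole array of weights in \eqref{eq:weights} can be chosen independent of the noise, then $\E[x_i(t)]\in\mathcal A$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:weights}, Lemma~\ref{lm:hull} applies with $S=\V$.

1) Fix a mixing execution with $R(0)<\infty$, and look at one coordinate, so that states are scalars. The sequence $M(t)=\max_ix_i(t)$ is bounded, and $M(t)\le M(q)+R(q)$ for $t\ge q$. Hence it has a limit $M$. Likewise $\min_ix_i(t)$ has a limit $m$. Suppose that $m<M$.

Choose times $q\to\infty$ along which $x_i(q+h)$, $s_i(q+h)$, and $\gamma_i(q+h)$ converge for all $i$ and $0\le h\le\nn\tau$. Call the limits $x_i^*(h)$, $s_i^*(h)$, and $\gamma_i^*(h)$. They satisfy \eqref{eq:update} with $0<\gamma_i^*(h)<1$. As the noise tends to zero, $x_i^*(h)$ and $s_i^*(h)$ lie in $[m,M]$. Therefore
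\begin{equation}\label{eq:top}
x_i^*(h+1)=M\ \Longrightarrow\ x_i^*(h)=s_i^*(h)=M,
\end{equation}
and the same holds for $m$. So the disjoint nonempty sets $\{i:x_i^*(h)=M\}$ and $\{i:x_i^*(h)=m\}$ can only shrink as $h$ grows. They shrink fewer than $\nn$ times in total, so they equal fixed sets $A$ and $B$ on some range $h_0\le h\le h_0+\tau$.

Apply mixing to $A$ and $B$ at the times $q+h$, $h_0\le h<h_0+\tau$. The same agent $i$ and offset $h$ occur for infinitely many $q$. By symmetry, assume that $i\in A$. Then
\[
s_i^*(h)\le a\max_{j\notin A}x_j^*(h)+(1-a)M<M,
\]
which contradicts \eqref{eq:top}. Hence $m=M$ in every coordinate, which proves almost sure convergence. Since $\|x_i(t)\|\le\max_j\|x_j(0)\|+R(0)$, mean square convergence follows from \eqref{eq:R} and dominated convergence.

2) The first claim follows from Lemma~\ref{lm:hull}, Jensen's inequality, and \eqref{eq:R}. For the second, condition on the weights. Then $x_i(t)$ is a fixed convex combination of the initial states plus a fixed linear combination of centered noises.
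\end{proof}

\begin{remark}
Case 1 of Lemma~\ref{lm:mix} is the usual spanning tree condition with weights bounded below \cite{moreau}. Case 2 is a robustness condition in the spirit of \cite{leblanc,vaidya,yan}, and it does not depend on what the faulty agents send. For example, it holds for centroids on the complete graph with $f\ge1$ faulty agents, $k_i(t)=f$, and $\nn>2df$. Tracking the agents at the extremes is a standard device \cite{moreau,leblanc}, and the domination step appears in \cite[Remark 5.3]{nozari}.
\end{remark}

\section{Privacy Analysis}\label{sec:priv}
In this section, we prove the privacy bound and then compute the exact privacy loss. The only property of the centerpoints that we use is \eqref{eq:causal}.

\subsection{$\rho$-CGP of PP-ADRC}
We start from the standard bound for one Gaussian release followed by post-processing \cite{bun,liang}. Its proof is included for completeness.

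\begin{lemma}\label{lm:gauss}
Let $\bw=(w_1,\dots,w_{\nn})$ have independent entries $w_i\sim N(0,I_d/\kappa_i)$, let $\zeta$ be independent of $\bw$, and let $F$ be measurable. Put $\Delta=\bx-\bx'$ and $\mu^2=\sum_i\kappa_i\|\Delta_i\|^2$. Then, for all $\alpha>1$,
\[
D_\alpha\big(F(\bx+\bw,\zeta)\,\|\,F(\bx'+\bw,\zeta)\big)\le\alpha\mu^2/2.
\]
\end{lemma}
\begin{proof}
The ratio of the densities of $\bw+\Delta$ and $\bw$, evaluated at $\bw$, is $L=e^{G-\mu^2/2}$, where $G=\sum_i\kappa_i\Delta_i^\top w_i\sim N(0,\mu^2)$. With $Z=F(\bx'+\bw,\zeta)$, we thus have $\mathrm P\{F(\bx+\bw,\zeta)\in\mathcal O\}=\E[L\mathbf 1_{\{Z\in\mathcal O\}}]$. So the density of the first law with respect to the second is $\E[L\mid Z]$. By Jensen's inequality, its $\alpha$th moment is at most $\E[L^\alpha]=e^{\alpha(\alpha-1)\mu^2/2}$.
\end{proof}

Define
\[
c_i(t)=\prod_{h=0}^{t-1}(1-\gamma_i(h)),\qquad\kappa_i=\sum_{t\ge0}\frac{c_i(t)^2}{\sigma_t^2},
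\]
with $c_i(0)=1$. Since $c_i(t)\le(1-\gamma_l)^t$ and $1-\gamma_l<\upsilon$, summing a geometric series gives
\begin{equation}\label{eq:kappa}
\kappa_i\le\frac{\upsilon^2}{\lambda^2[\upsilon^2-(1-\gamma_l)^2]}.
\end{equation}

\begin{theorem}\label{th:cgp}
Under \eqref{eq:send}--\eqref{eq:causal}, for any graph sequence and any number of faulty agents, the transcript satisfies $\rho^*$-CGP with $\rho^*=\frac12\sum_{i\in\V}\kappa_i$. In particular, it satisfies $\rho$-CGP with $\rho$ as in \eqref{eq:rho}.
\end{theorem}
\begin{proof}
We split off the part of the noise that is proportional to $c_i(t)$ and move it into the initial state. Put
\begin{equation}\label{eq:split}
w_i=\frac1{\kappa_i}\sum_{t\ge0}\frac{c_i(t)}{\sigma_t^2}\,\eta_i(t),\qquad r_i(t)=\eta_i(t)-c_i(t)w_i.
\end{equation}
The series converges almost surely and in mean square, because $c_i(t)/\sigma_t$ decays geometrically. We have $\cov(w_i)=I_d/\kappa_i$ and $\cov(\eta_i(t),w_i)=c_i(t)I_d/\kappa_i$, so $\cov(r_i(t),w_i)=0$. These variables are jointly Gaussian, and those of different agents are independent. Hence $\bw$ is independent of $(r,\omega)$.

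Now replace each state $x_i(t)$ by $x_i(t)+c_i(t)w_i$ and each noise $\eta_i(t)$ by $r_i(t)$. The messages \eqref{eq:send} are unchanged, and therefore so are the centerpoints \eqref{eq:causal}. The update \eqref{eq:update} still holds, because $c_i(t+1)=(1-\gamma_i(t))c_i(t)$. Thus
\begin{equation}\label{eq:key}
\bY(\bx,\eta,\omega)=\bY(\bx+\bw,r,\omega).
\end{equation}
Lemma~\ref{lm:gauss} with $\zeta=(r,\omega)$ bounds the divergence by $\frac\alpha2\sum_i\kappa_i\|\Delta_i\|^2\le\alpha\rho^*\dist(\bx,\bx')^2$. Finally, $\rho^*\le\rho$ by \eqref{eq:kappa} and $\nn\le n$.
\end{proof}

\begin{remark}
Trading a shift of the initial state for a shift of the noise is the idea of \cite{huang}, also used in \cite{nozari,fiore,liu}, and \eqref{eq:split} is the classical weighted least squares decomposition. The step added here is to shift by the random vector $\bw$, where earlier proofs shift by the difference of two inputs. This leaves a single Gaussian release in $\R^{\nn\times d}$. No joint or conditional densities of messages, composition theorem, or limit of finite-horizon divergences are then needed.
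\end{remark}

\begin{remark}
Theorems~\ref{th:conv} and~\ref{th:cgp} together give a corrected form of \cite[Theorem 4]{liu}: if \eqref{eq:fault} holds and almost every execution is mixing, then PP-ADRC converges in mean square under $\rho$-CGP.
\end{remark}

\subsection{Exact Privacy Loss and $(\varepsilon,\delta)$-DP}
The reduction \eqref{eq:key} loses nothing against an observer who also knows the seed. Call $(\bY,\omega)$ the \emph{full view}. If the faulty agents and the centerpoint rule are deterministic, the full view is just the transcript.

\begin{theorem}\label{th:exact}
Under \eqref{eq:send}--\eqref{eq:causal}, the divergence of order $\alpha$ between the full views for $\bx$ and $\bx'$ equals $\frac\alpha2\sum_i\kappa_i\|x_i(0)-x_i'(0)\|^2$. Hence $\rho^*$ is the smallest CGP constant of the full view. For $\varepsilon\ge0$, the full view satisfies $(\varepsilon,\delta)$-DP if and only if
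\begin{equation}\label{eq:dp}
\delta\ge\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)
\end{equation}
holds with $\mu=\ell\max_i\sqrt{\kappa_i}$.
\end{theorem}
\begin{proof}
By \eqref{eq:key}, the full view has the form $F(\bx+\bw,\zeta)$. By \eqref{eq:causal}, it determines all $s_i(t)$. It therefore determines $u_i(t)=x_i(t)-c_i(t)x_i(0)$, which obeys \eqref{eq:update} and starts at $0$. So it almost surely determines
\[
\frac1{\kappa_i}\sum_{t\ge0}\frac{c_i(t)}{\sigma_t^2}\big(y_i(t)-u_i(t)\big)=x_i(0)+w_i.
\]
In the proof of Lemma~\ref{lm:gauss} we then have $\E[L\mid Z]=L$, and equality holds. Taking all $\|\Delta_i\|$ equal shows that $\rho^*$ is smallest.

For a given pair of distinct inputs, the smallest admissible $\delta$ is $\E\max\{L-e^\varepsilon,0\}$. Since $L=e^{G-\mu^2/2}$ with $G\sim N(0,\mu^2)$, this is the right side of \eqref{eq:dp}. Its derivative in $\mu$ is $\Phi'(\mu/2-\varepsilon/\mu)>0$, and the largest $\mu$ over $\ell$-neighboring pairs is $\ell\max_i\sqrt{\kappa_i}$.
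\end{proof}

\begin{remark}
Formula \eqref{eq:dp} is the privacy curve of a single Gaussian mechanism, due to Balle and Wang \cite{balle}, and its appearance agrees with the composition rule of \cite{dong}. The hardness of optimal composition for general mechanisms, mentioned in \cite[Section V-B]{liu}, thus does not affect PP-ADRC.
\end{remark}

\section{Numerical Example}\label{sec:ex}
Take $n=6$, $\nn=5$, $\lambda=2$, $\upsilon=0.75$, and $\gamma_l=0.4$, as in \cite[Section VI-C]{liu}, and let all step sizes equal $\gamma_l$. Then $\kappa_i=25/36$. The full view reveals exactly as much as publishing each initial state once with Gaussian noise of standard deviation $1.2$ per coordinate. The bound \eqref{eq:rho} is $25/12\approx2.08$, and the exact constant is $\rho^*=125/72\approx1.74$.

\section{Conclusion}\label{sec:end}
We proved the CGP bound for PP-ADRC by writing its transcript as a post-processing of one Gaussian release, and we found the exact privacy loss of the full view. We showed that the convergence and safety claims of \cite{liu} fail as stated, and we proved convergence under a mixing condition. We do not claim that this condition is necessary, and we have not revisited the accuracy bounds of \cite{liu}. It remains to characterize the graphs on which PP-ADRC converges for every choice of exact centerpoints.

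\end{document}
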